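# Limits of Spatial Pooling in False Discovery Control with Unknown Noise Correlation

Claude

*Autonomous unpublished manuscript*

## Summary

This article determines how much a false discovery procedure can gain from spatial dependence when the noise is stationary Gaussian, with known variance, bounded spectral density and unknown correlation. For stationary ergodic signals on a growing lattice, we find the largest rate of discoveries compatible with asymptotic control of the marginal false discovery rate. We then characterize the fields for which pooling adds no discoveries, whatever the null region and level. They are exactly the i.i.d. fields and the Gaussian fields, provided that the noise is allowed to be white in the first case and to share the correlation of the data in the second. In contrast, one atom in the marginal law of the signal makes the oracle rate attainable. A related obstruction occurs on a fixed domain in the five-parameter family of Sun et al. (2015). On an open set of parameters the oracle has power near one, while every procedure that is valid over the family has power bounded away from one, for any number of observations.

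### Keywords

Additive noise model; false discovery rate; Gaussian random field; identifiability; lower bound; spatial dependency

## 1. Introduction

Suppose that a single map is observed from the model

$$X(s)=\mu(s)+\varepsilon(s),\qquad s\in S, \tag{1.1}$$

in which $\mu$ is a random signal and $\varepsilon$ is independent Gaussian noise of unit variance. The task is to find the locations where $\mu(s)$ lies outside an indifference region $A$. Sun, Reich, Cai, Guindani and Schwartzman (2015) showed that, for a known model, the marginal false discovery rate (mFDR) is optimally controlled by thresholding the posterior null probability given all the data. To imitate this oracle, they fit Gaussian random fields to both $\mu$ and $\varepsilon$.

Their ozone analysis illustrates what the imitation requires. Each station supplies an estimated trend and a standard error, so the noise variance is available. The fitted model must still decide how much of the correlation between stations belongs to the trends and how much to the errors. A smooth bump is strong evidence under one attribution and weak evidence under another. We ask how much of the oracle's advantage can be obtained when the attribution is learned from the map.

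Existing theory addresses different questions. Optimal rules for a known model are studied by Heller and Rosset (2021) and Nie and Wu (2023). Sun and Cai (2009) and Abraham et al. (2022) match the oracle in hidden Markov models, where the observations are conditionally independent. Cai et al. (2022) and Deng et al. (2022) gain power from neighbouring locations under weak dependence. Liang et al. (2017) and Risser et al. (2019) examine posterior probability rules under misspecification. The closest impossibility result is that of Roquain and Verzelen (2022), for independent observations with an unknown null distribution. Here the marginal noise distribution is known, and only the dependence is in question. We know of no earlier bound over all procedures in this setting.

In this article we show that the answer depends sharply on the law of the signal. The main result, Theorem 2, shows that in the lattice setting of Section 2 the only dependent fields for which pooling never adds discoveries are Gaussian. For these fields, when the noise may have the same correlation as the data, no valid procedure makes more discoveries than the best rule that looks at one location at a time. At the other extreme, if the signal takes some value with positive probability, ignorance of the noise correlation costs nothing asymptotically. We also show that a correctly specified parametric covariance model need not remove the difficulty.

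Several ideas are borrowed. Taking the worst case over all decompositions of the observed law follows the work of Gemelos et al. (2006) on discrete denoising. Our procedure inverts a confidence set, in the spirit of Pacifico et al. (2004). The saddle point in Theorem 4 is that of robust Wiener filtering (Kassam and Lim, 1977; Poor, 1980). The proof of Theorem 2 reduces the testing question to additive noise models that hold in both directions, which were studied in causal inference by Hoyer et al. (2009) and classified by Zhang and Hyvärinen (2009).

Section 2 sets out the framework. Section 3 gives the bound and the characterization, and Section 4 shows that the bound is attained. Section 5 treats the parametric family on a continuous domain. All proofs are in Section 6.

## 2. False Discovery Measures under Unknown Noise Correlation

### 2.1. Models and valid procedures

Until Section 5, the fields are indexed by $\mathbb Z^d$, and are observed and tested on a cube $S_n$ of $n$ sites. The noise is centred, stationary and Gaussian, with correlation

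$$c(k)=\int e^{ik\cdot\omega}g_c(\omega)\,d\omega,\qquad c(0)=1,\qquad 0\le g_c\le B.$$

Here $d\omega$ is the uniform probability on $[-\pi,\pi]^d$ and $B\ge1$ is a constant. These correlation functions form a convex set $\mathcal C_B$, which is compact under pointwise convergence. Their finite covariance matrices are nonsingular, with eigenvalues at most $B$.

The analyst knows that $c$ lies in a closed convex set $\mathcal C\subset\mathcal C_B$. The leading case is $\mathcal C=\mathcal C_B$ with $B$ large. A *model* is a pair $(Q,c)$, where $Q$ is any stationary ergodic law for $\mu$ and $c\in\mathcal C$. No moments are assumed. Write $N_c$ for the law of the noise and $P=Q*N_c$ for that of $X$. Since $N_c$ is mixing, $P$ is ergodic.

Let $A$ be closed and consider $H_0(s):\mu(s)\in A$. A procedure, possibly randomized, returns a rejection set $R\subset S_n$. Put $S_{FP}=\{s\in R:\mu(s)\in A\}$ and

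$$\mathrm{FDP}=\frac{|S_{FP}|}{|R|\vee1},\qquad \mathrm{FDR}=E(\mathrm{FDP}),\qquad \mathrm{mFDR}=\frac{E|S_{FP}|}{E|R|}.$$

We call a sequence of procedures *valid at level* $\alpha\in(0,1)$ if, in every model,

$$\limsup_{n\to\infty}\,n^{-1}E(|S_{FP}|-\alpha|R|)\le0. \tag{2.1}$$

No uniformity is required. Condition (2.1) holds if $\mathrm{mFDR}\le\alpha+o(1)$. It also holds if the posterior mean of the FDP is at most $\alpha$, or if $\Pr(\mathrm{FDP}>\alpha+\delta)\to0$ for every $\delta>0$.

### 2.2. Three discovery rates

The noise correlations compatible with $P$ form the set

$$\mathcal C(P)=\{c\in\mathcal C:\ P=Q_c*N_c\text{ for some law }Q_c\}.$$

Division of characteristic functions shows that $Q_c$ is unique and stationary. It is ergodic, because a nontrivial mixture representation of $Q_c$ would give one of $P$. Denote expectation in the model $(Q_c,c)$ by $E_c$.

The law $Q_0$ of $\mu(0)$ is the same for all $c\in\mathcal C(P)$, and hence so is the law of $(\mu(0),X(0))$. In particular the laws $Q_c$ are tight, and it follows that $\mathcal C(P)$ is compact.

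For measurable $\phi:\mathbb R^{\mathbb Z^d}\to[0,1]$, define

$$V(\alpha)=\max\Big\{E\phi(X):\ E_c\big[\phi(X)\big(I\{\mu(0)\in A\}-\alpha\big)\big]\le0\ \text{ for all }c\in\mathcal C(P)\Big\}. \tag{2.2}$$

The *point-wise rate* $V_0(\alpha)$ is obtained by restricting $\phi$ to functions of $X(0)$. The *oracle rate* $V_{OR}(\alpha)$ is obtained by imposing the constraint for the true $c$ only. The maxima exist by weak compactness in $L^2(P)$, and

$$V_0(\alpha)\le V(\alpha)\le V_{OR}(\alpha).$$

## 3. Limits of Spatial Pooling

### 3.1. When pooling cannot help

**Theorem 1.** In every model, a procedure that is valid at level $\alpha$ satisfies $\limsup_n n^{-1}E|R|\le V(\alpha)$.

Section 4 shows that this bound is sharp. Thus $V-V_0$ is the part of the spatial gain that can be learned from the data. The next theorem says exactly when it vanishes. Intervals are allowed to be unbounded.

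**Theorem 2.** In every model the following statements are equivalent.

**a.** $V(\alpha)=V_0(\alpha)$ for every $\alpha\in(0,1)$ and every closed $A$.

**b.** Either $X$ is i.i.d. and $\mathcal C$ contains the white noise correlation, or $X$ is Gaussian and $\mathcal C$ contains the correlation function of $X$.

If (b) fails, there are a finite union $A$ of closed intervals and levels $\alpha'<\alpha$ such that $V(\alpha')>V_0(\alpha)$. If in addition $\mathcal C(P)$ is a single point, $A$ can be taken to be a half-line.

Control of the FDR differs from (2.1), because it permits randomizing the level (Nie and Wu, 2023). This does not restore a spatial gain.

**Corollary 1.** Suppose that statement (b) holds. A procedure with $\limsup_n\mathrm{FDR}\le\alpha$ in every model satisfies $\limsup_n n^{-1}E|R|\le\bar V_0(\alpha)$, where $\bar V_0$ is the least concave majorant of $V_0$ on $[0,1]$.

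By the ergodic theorem, point-wise rules run at a randomly chosen level come arbitrarily close to $\bar V_0(\alpha)$.

### 3.2. When pooling can help

**Theorem 3.** If $\Pr\{\mu(0)=m_0\}>0$ for some $m_0$, then $\mathcal C(P)$ is a single point. Consequently $V=V_{OR}$.

The value $m_0$ need not be known, and the ergodic signal may have any dependence. Related identification results for deconvolution with unknown noise, under other assumptions, are given by Schwarz and Van Bellegem (2010) and Gassiat et al. (2022).

For Gaussian data, the value of partial knowledge about the noise can be computed.

**Theorem 4.** Let $X$ be Gaussian with mean $\bar\mu$, spectral density $f$ and variance $\sigma_X^2>1$, and let $A=(-\infty,\mu_0]$. Define

$$\varrho^2=\min\Big\{\frac1{\sigma_X^2-1}\int\frac{(f-g_c)^2}{f}\,d\omega:\ c\in\mathcal C,\ g_c\le f\Big\}, \tag{3.1}$$

and let $g_*$ be the minimizer. Let $(Z_1,Z_2)$ be standard bivariate normal with correlation $\varrho$, and put $z=(\mu_0-\bar\mu)/(\sigma_X^2-1)^{1/2}$. Then

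$$V(\alpha)=\max_{t\in[-\infty,\infty]}\big\{\Pr(Z_1>t):\ \Pr(Z_1>t,\,Z_2\le z)\le\alpha\Pr(Z_1>t)\big\}.$$

The maximum in (2.2) is attained by thresholding the linear filter of $X-\bar\mu$ with transfer function $1-g_*/f$.

**Remark 1.** The loss can be almost total. Let the noise be white. Let the Gaussian signal have variance $\sigma^2<1$ and spectral density $\sigma^{-2}$ on a symmetric set of measure $\sigma^4$. Take $\mathcal C=\mathcal C_B$ with $B=\sigma^{-2}$, and fix $z$ with $\Phi(z)>\alpha$.

The oracle has $\varrho^2=1/(1+\sigma^2)$. In (3.1), the Cauchy–Schwarz inequality gives $g_*=f/\sigma_X^2$ and $\varrho^2=\sigma^2/(1+\sigma^2)$. As $\sigma\to0$, the fraction of signals found by the oracle tends to one, whereas $V(\alpha)\to0$.

## 4. A Procedure That Attains the Bound

Fix a sequence of functions $\phi_j:\mathbb R^{\mathbb Z^d}\to[0,1]$. Each depends on a finite window $W_j\ni0$ and has Euclidean Lipschitz constant at most $L_j$, where $L_j\ge1$. Choose the sequence so that, for every finite window, it uniformly approximates every continuous, compactly supported, $[0,1]$-valued function of that window.

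Write $x_s=\{x(s+k)\}_k$ for a shifted configuration. Let $S_{n,j}=\{s:s+W_j\subset S_n\}$ and $\bar\phi_j^c(m)=\int\phi_j(m+e)N_c(de)$. With $I_0\equiv1$ and $I_1$ the indicator of $A$, define for $m\in\mathbb R^{S_n}$

$$D_n(m,c)=\sum_{j\ge1}\frac{2^{-j-1}}{L_j|W_j|^{1/2}}\sum_{i=0}^1\Big|\frac1n\sum_{s\in S_{n,j}}I_i(m(s))\{\phi_j(X_s)-\bar\phi^c_j(m_s)\}\Big|.$$

**Procedure 1.** Let $K_n=\{m:D_n(m,c)\le n^{-1/4}\text{ for some }c\in\mathcal C\}$. Choose $a\in[0,1]^{S_n}$ to maximize $\sum_sa(s)$ subject to

$$\sum_sa(s)\big(I\{m(s)\in A\}-\alpha\big)\le-n^{3/4}\quad\text{for all }m\in K_n. \tag{4.1}$$

Reject each $H_0(s)$ independently with probability $a(s)$. If $K_n$ is empty or (4.1) has no solution, reject nothing.

The data enter (4.1) only through a finite set of null patterns. That set is a Lebesgue measurable function of the data, since projections of Borel sets are Lebesgue measurable.

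**Theorem 5.** Write $V(\alpha-)=\sup_{\alpha'<\alpha}V(\alpha')$.

**a.** For every deterministic $\mu$ and every $c\in\mathcal C$, Procedure 1 satisfies
$$\Pr(\mathrm{FDP}>\alpha)\le B^{1/2}n^{-1/4}+e^{-2\sqrt n}.$$
In particular it is valid at level $\alpha$.

**b.** In every model, $\liminf_n n^{-1}E|R|\ge V(\alpha-)$.

**c.** If $V(\alpha-)>0$, then $V(\alpha-)=V(\alpha)$. Thus, in each model, the bound of Theorem 1 is attained at all levels with at most one exception.

**Remark 2.** The optimality is exact for the number of discoveries. For true discoveries it holds up to the factor $1-\alpha$: no valid procedure exceeds the rate $V(\alpha)$, and Procedure 1 achieves at least $(1-\alpha)V(\alpha-)$. The procedure serves to prove sharpness. We claim neither computational efficiency nor uniform convergence in (b).

## 5. A Lower Bound in the Exponential Covariance Family

We now turn to the family in Section 5.1 of Sun et al. (2015). The domain is $S=[0,1]^2$ with Lebesgue measure $\nu$, and $A=(-\infty,0]$. The signal is Gaussian with mean $\bar\mu$, and

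$$\mathrm{Cov}\{\mu(s),\mu(s')\}=\sigma^2e^{-\|s-s'\|/\rho_\mu},\qquad \mathrm{Cov}\{\varepsilon(s),\varepsilon(s')\}=(1-r)I(s=s')+re^{-\|s-s'\|/\rho_\varepsilon}.$$

The parameter is $\Psi=(\bar\mu,\sigma,\rho_\mu,r,\rho_\varepsilon)$, with $\sigma>0$ and $r,\rho_\mu,\rho_\varepsilon\in(0,1)$. The field is observed at $n$ sites chosen independently of it. Decisions are made on all of $S$, with areas replacing counts and $0/0=0$.

Let $S_1=\{s:\mu(s)>0\}$ and $\pi_1=E\nu(S_1)=\Phi(\bar\mu/\sigma)$. The *power* of a procedure is $E\nu(R\cap S_1)/\pi_1$. Let $T_{OR}(s)$ be the posterior probability of $\mu(s)\le0$ under the true $\Psi$.

**Theorem 6.** Let $0<\alpha<1/2$, $0<\pi_*<1$ and $\delta>0$. There is a nonempty open set of parameters, on which $|\pi_1-\pi_*|<\delta$, such that the following hold at each $\Psi$ in the set.

**a.** For every $n$ and every design, a procedure with $\mathrm{mFDR}\le\alpha$ throughout the family has power at most $\pi_*(1-\alpha)/(1-2\alpha)+\delta$.

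**b.** For every $n$ and every design, a procedure with $\mathrm{FDR}\le\alpha$ throughout the family has power at most $\pi_*+2\alpha+\delta$.

**c.** For i.i.d. uniform sites and all large $n$, the oracle rule $I\{T_{OR}(s)<\alpha\}$ controls both error rates at level $\alpha$ and has power at least $1-\delta$.

If the error rates are controlled only asymptotically at each parameter, (a) and (b) hold for the upper limit of the power.

**Remark 3.** For $\alpha=\pi_*=0.1$, the bounds in (a) and (b) are $0.1125+\delta$ and $0.3+\delta$. Hence no plug-in, Bayesian or other method is both asymptotically valid and asymptotically as powerful as the oracle over this family. Our open set lies near $\sigma^2=r$, so the theorem does not concern the particular values simulated by Sun et al.

## 6. Proofs

Throughout, $T_c=E_c[I\{\mu(0)\in A\}\mid X]$. We prove Theorem 3 before Theorem 2, which uses it.

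### 6.1. Proof of Theorem 1

Let $\phi_n(x)$ be the average, over $s\in S_n$, of the probability that the procedure rejects $s$ when given the data $\{x(t-s):t\in S_n\}$. By stationarity, for every $c\in\mathcal C(P)$,

$$E\phi_n=n^{-1}E|R|,\qquad E(\phi_nT_c)=n^{-1}E_c|S_{FP}|.$$

Take a subsequence along which $E\phi_n$ tends to its upper limit and $\phi_n$ converges weakly in $L^2(P)$ to some $\phi$. Then $0\le\phi\le1$. Applying (2.1) in each model $(Q_c,c)$ gives $E\{\phi(T_c-\alpha)\}\le0$. Hence $E\phi\le V(\alpha)$. ∎

### 6.2. Proof of Theorem 3

Let $b$ be a finitely supported real vector indexed by $\mathbb Z^d$, and let $e_0$ be the unit vector at $0$. For $c\in\mathcal C(P)$ consider the complex measure

$$\xi_c(dm)=E_c\{e^{ib\cdot X};\ \mu(0)\in dm\}.$$

Let hats denote Fourier transforms and let $\Sigma$ be the covariance of $N_c$. We have

$$\hat\xi_c(t)=\hat Q_c(b+te_0)e^{-b^\top\Sigma b/2}=\hat P(b+te_0)\,e^{t^2/2+t\,c\cdot b}.$$

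Therefore, for $c,c'\in\mathcal C(P)$,

$$\hat\xi_{c'}(t)=\hat\xi_c(t)\,e^{t(c'-c)\cdot b}. \tag{6.1}$$

Suppose that $c'\ne c$. Choose $b$ with $(c'-c)\cdot b>0$. As $b\to0$, $\xi_c(\{m_0\})\to Q_0(\{m_0\})>0$, so we can scale $b$ down until $\xi_c(\{m_0\})\ne0$.

Since $|\hat\xi_{c'}|\le1$, (6.1) shows that $\hat\xi_c(t)\to0$ as $t\to+\infty$. But by Fubini's theorem and dominated convergence,

$$\frac1T\int_0^Te^{-itm_0}\hat\xi_c(t)\,dt\to\xi_c(\{m_0\})\neq0\qquad(T\to\infty).$$

This is a contradiction. ∎

### 6.3. Proof of Theorem 2

We begin with two lemmas.

**Lemma 1.** Let $D$ be a bounded measurable function of finitely many coordinates. The measures $E_c\{D(X);\mu(0)\in\cdot\,\}$, $c\in\mathcal C(P)$, form a totally bounded set in total variation.

*Proof.* Trigonometric polynomials are dense in $L^1$ of the law of a finite window, so it suffices to treat $D=e^{ib\cdot X}$. By (6.1) the measure depends on $c$ only through $\lambda=c\cdot b$, which ranges over a compact set. Call it $\xi_\lambda$. It is enough to prove continuity in $\lambda$ along strictly monotone sequences. We treat $\lambda_j\uparrow\lambda$; the other case is symmetric.

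Put $\Delta=\lambda-\lambda_1$ and $\delta_j=\lambda-\lambda_j$. For $0<x<\Delta$, the function $\sinh(tx)/\sinh(t\Delta)$ is the Fourier transform of the Poisson kernel of a strip,

$$k_x(y)=\frac{\sin(\pi x/\Delta)}{2\Delta\{\cosh(\pi y/\Delta)+\cos(\pi x/\Delta)\}}.$$

This kernel is positive, has mass $x/\Delta$, and is an approximate identity as $x\uparrow\Delta$. The identity

$$e^{-t\delta}\sinh(t\Delta)=\sinh\{t(\Delta-\delta)\}+e^{-t\Delta}\sinh(t\delta)$$

and (6.1) give, for $j\ge2$,

$$\xi_{\lambda_j}=k_{\Delta-\delta_j}*\xi_\lambda+k_{\delta_j}*\xi_{\lambda_1}. \tag{6.2}$$

Thus $\xi_{\lambda_j}$ has a Lebesgue density and converges weakly to $\xi_\lambda$. Since $|\xi_{\lambda_j}|\le Q_0$, it is dominated by the absolutely continuous part of $Q_0$. The same is then true of the limit $\xi_\lambda$. So $\xi_\lambda$ has a density, and (6.2) converges in $L^1$. ∎

The second lemma is a special case, in substance, of the classification of Zhang and Hyvärinen (2009). Analyticity removes their non-Gaussian solutions. We give a direct proof.

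**Lemma 2.** Let $p$ be a positive density on $\mathbb R^2$ that extends to an entire function, with marginals $p_1,p_2$. Let $H$ be real analytic with $\sup|H'|<1$. Suppose that, for densities $q$ and $\tilde q$,

$$p(u,v)=p_1(u)\,q\{v-H(u)\}=p_2(v)\,\tilde q\{u-H(v)\}\quad\text{for all }u,v.$$

Then either $H$ is constant, or $H$ is affine and $p_1$ is Gaussian.

*Proof.* Being translates of sections of $p$, up to constants, $q$ and $\tilde q$ are positive on $\mathbb R$ and entire. Put $h=H'$, $N=-(\log q)''$ and $\tilde N=-(\log\tilde q)''$. The last two are real analytic, and neither vanishes identically because $q$ and $\tilde q$ are integrable.

Let $z=v-H(u)$ and $w=u-H(v)$. As $H$ is a contraction, $(u,v)\mapsto(z,w)$ is a bijection of the plane. Computing $\partial_u\partial_v\log p$ in two ways gives

$$h(u)N(z)=h(v)\tilde N(w). \tag{6.3}$$

Assume $h\not\equiv0$. If $h(u_0)=0$, then $\tilde N\{u_0-H(v)\}=0$ whenever $h(v)\neq0$. Then $\tilde N$ vanishes on an interval, which is impossible. Hence $h$ has no zeros.

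Setting $u=v$ in (6.3) now gives $N=\tilde N$. A zero of $N$ would force $N\equiv0$ by (6.3). Also $\log q$ cannot be convex. Therefore $N>0$.

With $\gamma=\log|h|$ and $\zeta=\log N$, (6.3) becomes

$$\gamma(u)+\zeta(z)=\gamma(v)+\zeta(w). \tag{6.4}$$

Its mixed derivative is $h(u)\zeta''(z)=h(v)\zeta''(w)$. Dividing by (6.3) shows that $\zeta''/N$ is a constant $\beta$. Thus $\zeta''=\beta e^\zeta$ on $\mathbb R$.

If $\beta>0$, the strictly convex function $\zeta$ tends to $+\infty$ in some direction. The relation $(\zeta')^2=2\beta e^\zeta+\text{const}$ then makes it blow up at a finite point, which is impossible.

If $\beta<0$, the solutions are $e^{\zeta(z)}=(2b^2/|\beta|)\cosh^{-2}\{b(z-z_0)\}$ with $b>0$. They give

$$q(z)=e^{a_0+a_1z}\,[\cosh\{b(z-z_0)\}]^{-2/|\beta|}.$$

The analytic continuation of this function is unbounded near $z_0+i\pi/(2b)$, although $q$ is entire.

Hence $\beta=0$ and $\zeta$ is affine, with slope $b$, say. By (6.4), $\gamma(u)=b\{u+H(u)\}+\text{const}$. Since $\gamma<0$ and $u+H(u)$ takes all real values, $b=0$. So $h$ and $N$ are constant, and $q,\tilde q$ are Gaussian. Fixing $v$ in the factorization shows that $\log p_1$ is quadratic. ∎

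**Proof that (b) implies (a).** We exhibit $c\in\mathcal C(P)$ for which $T_c$ is a function of $X(0)$. If $X$ is i.i.d., take white noise and an i.i.d. signal with marginal law $Q_0$.

If $X$ is Gaussian with mean $\bar\mu$, variance $\sigma_X^2\geq 1$ and correlation $c\in\mathcal C$, take noise $N_c$ and a Gaussian signal with covariance $(\sigma_X^2-1)c$. Then $\mu(0)-(1-\sigma_X^{-2})X(0)$ is uncorrelated with every $X(s)$, and so is independent of $X$.

Now let $\phi$ be feasible in (2.2). The point-wise rule $E\{\phi\mid X(0)\}$ has the same mean and the same false positive probability under this $c$. For a point-wise rule that probability does not depend on $c$. The rule is therefore feasible, and $V_0\ge V$.

**Proof of the converse and of the last two assertions.** Let $W\ni0$ be a finite window with at least two sites. Write $X_W=(X(0),Y)$, and let $p(t,y)$ be its density. Let $p_0$ be the density of $X(0)$, and put $\psi=p_0'/p_0$.

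As a nonsingular Gaussian convolution, $p$ is positive and extends to an entire function. For the same reason, $t\mapsto p(t,\cdot)$ and $t\mapsto\partial_kp(t,\cdot)$ are continuous maps into $L^1(dy)$. Consider the following property.

> $(*)$ For every $W$ and $t$, some $c$ in the convex hull of $\mathcal C(P)$ satisfies
> $$\sum_{k\in W}c(k)\,\partial_kp(t,y)=\psi(t)\,p(t,y)\quad\text{for all }y. \tag{6.5}$$

Steps 1 and 2 show that failure of $(*)$ gives the strict inequality stated in the theorem. Step 3 shows that $(*)$ implies (b).

*Step 1: a rule that selects larger signals in every compatible model.* Suppose that $(*)$ fails at $(W,t)$. Let $G_c(y)$ be the left side of (6.5) minus the right side. The convex hull of $\{G_c:c\in\mathcal C(P)\}$ is a compact subset of a finite-dimensional subspace of $L^1(dy)$, and it does not contain $0$. By separation, there is a bounded measurable $b(y)$ such that

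$$\int b\,G_c\,dy\ge1\quad\text{for all }c\in\mathcal C(P).$$

Define $\phi^\eta=I\{X(0)>t-\eta b(Y)\}$ and $M=t+\psi(t)$. Differentiating the convolution gives Tweedie's formula,

$$E_c\{\mu(0)\mid X_W=x\}\,p(x)=x_0\,p(x)+\sum_kc(k)\,\partial_kp(x).$$

Consequently

$$\begin{aligned}E_c[(\phi^\eta-\phi^0)\{\mu(0)-M\}]&=\int\!\!\int_{t-\eta b(y)}^t\Big\{(x_0-M)p+\sum_kc(k)\partial_kp\Big\}dx_0\,dy\\&=\eta\int b\,G_c\,dy+o(\eta).\end{aligned}$$

The remainder is uniform in $c$, by the $L^1$ continuity noted above and $|c(k)|\le1$. Fix $\eta>0$ for which this expression is at least $\eta/2$ for all $c\in\mathcal C(P)$.

Let $x=E\phi^\eta\in(0,1)$, and choose $\phi^\circ=I\{X(0)>t^\circ\}$ with mean $x$. The function $E\{\mu(0)\mid X(0)=u\}=u+\psi(u)$ is nondecreasing, and equals $M$ at $u=t$. Hence $E[(\phi^\circ-\phi^0)\{\mu(0)-M\}]\le0$. The difference $D=\phi^\eta-\phi^\circ$ therefore satisfies

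$$ED=0,\qquad E_c\{D\mu(0)\}\ge\eta/2.$$

The variable $|D\mu(0)|$ is bounded by $|\mu(0)|I\{|X(0)-t|\le\eta\|b\|_\infty\}$. This bound is integrable and its law does not depend on $c$. So for some $K$ we can truncate $\mu(0)$ to $[-K,K]$ and keep the lower bound $\eta/4$ for all $c$. Set

$$\ell(m)=\frac1{2K}\int_{-K}^KI(m\le u)\,du,\qquad\kappa=\frac{\eta}{8K}.$$

The truncation of $m$ equals $K-2K\ell(m)$, and so

$$E_c\{D\,\ell(\mu(0))\}\le-\kappa\quad\text{for all }c\in\mathcal C(P). \tag{6.6}$$

*Step 2: conversion to a testing problem.* For a region $A$, let $F_A$ be the smallest value of $E[\phi\,I\{\mu(0)\in A\}]$ over point-wise rules with mean $x$. We claim that, for some $A$,

$$\sup_{c\in\mathcal C(P)}E_c[\phi^\eta I\{\mu(0)\in A\}]<F_A. \tag{6.7}$$

We use a consequence of the monotone likelihood ratio of the normal location family. For any bounded nonincreasing $l$, the rule $\phi^\circ$ minimizes $E\{\phi\,l(\mu(0))\}$ among point-wise rules with mean $x$.

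If $\mathcal C(P)=\{c\}$, then (6.6) gives a $u$ with $E_c[D\,I\{\mu(0)\le u\}]<0$. This proves (6.7) with $A=(-\infty,u]$.

Otherwise $Q_0$ has no atoms, by Theorem 3. Cut the line into $j$ intervals of $Q_0$-mass $1/j$. Within each, keep a closed interval whose mass equals the integral of $\ell\,dQ_0$ over that piece. Let $A_j$ be the union of the intervals kept. Then $I_{A_j}\to\ell$ weak-$*$ in $L^\infty(Q_0)$.

This convergence is uniform against totally bounded subsets of $L^1(Q_0)$. Lemma 1 and (6.6) therefore give

$$\sup_{c\in\mathcal C(P)}E_c[D\,I\{\mu(0)\in A_j\}]\le-\kappa+o(1).$$

In addition, $E\{(I_{A_j}-\ell)(\mu(0))\mid X(0)=u\}\to0$ for every $u$, and hence in $L^1$. It follows that

$$F_{A_j}=E\{\phi^\circ\ell(\mu(0))\}+o(1)=E[\phi^\circ I\{\mu(0)\in A_j\}]+o(1).$$

So (6.7) holds with $A=A_j$ for large $j$.

Choose $\alpha'<\alpha$ such that $\alpha'x$ and $\alpha x$ lie strictly between the two sides of (6.7). The rule $\phi^\eta$ shows that $V(\alpha')\ge x$. A feasible point-wise rule at level $\alpha$ with mean at least $x$ could be scaled to have mean $x$, contradicting $\alpha x<F_A$. Thus $V_0(\alpha)<x\le V(\alpha')$.

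*Step 3: $(*)$ implies (b).* The functions $\partial_kp(t,\cdot)$, $k\in W\setminus\{0\}$, are linearly independent, because a positive integrable function cannot be constant along a direction. Since $c(0)=1$, the coefficients in (6.5) are unique; call them $c_k(t)$. Evaluating (6.5) at finitely many suitable points $y$ and applying Cramer's rule shows that they are real analytic in $t$.

Put $H_k(t)=\int_0^tc_k$ and $\mathbf H=(H_k)_{k\in W\setminus\{0\}}$. By (6.5),

$$\frac{d}{dt}\,\frac{p\{t,\,y+\mathbf H(t)\}}{p_0(t)}=0.$$

Hence the vector $\{X(k)-H_k(X(0))\}_{k\in W\setminus\{0\}}$ is independent of $X(0)$.

In particular, $H_k(t)$ is the shift of the conditional law of $X(k)$ as $X(0)$ moves from $0$ to $t$. It therefore does not depend on $W$. Correlation functions are even, so $H_{-k}=H_k$. Compactness of $\mathcal C$ gives $\sup_t|c_k(t)|<1$ for $k\neq0$.

By stationarity, $(X(k),X(0))$ has the law of $(X(0),X(-k))$. Thus Lemma 2 applies to the density of $(X(0),X(k))$, with $H=H_k$. It shows that each $c_k(t)$ is a constant $c_*(k)$. The sequence $c_*$ agrees on every window with a member of the closed convex set $\mathcal C$, so $c_*\in\mathcal C$.

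If $c_*(k)=0$ for all $k\neq0$, each $X(s)$ is independent of all the other coordinates. Then $X$ is i.i.d. and $\mathcal C$ contains the white noise correlation.

Otherwise Lemma 2 shows that $X(0)$ is Gaussian, so $\psi(t)=-(t-\bar\mu)/\sigma_X^2$. Apply (6.5) to the window $W-s$ for each $s\in W$. With $\Sigma_*=\{c_*(s-s')\}_{s,s'\in W}$, this gives

$$\Sigma_*\nabla\log p(x)=-(x-\bar\mu\mathbf 1)/\sigma_X^2.$$

Since $\Sigma_*$ is nonsingular, $X$ is Gaussian with correlation $c_*\in\mathcal C$. ∎

### 6.4. Proof of Corollary 1

Work in the model used to prove that (b) implies (a). There the posterior null probability at $s$ is $L(X(s))$ for some function $L$. For $0<x\le1$, let $F(x)$ be the average over $(0,x)$ of the quantile function of $L(X(0))$. Then $x\le V_0(F(x))$.

By the ergodic theorem, the integrated empirical quantile function of $\{L(X(s))\}_{s\in S_n}$ converges uniformly. Denote the error by $e_n$, so that $Ee_n\to0$. If $x=|R|/n\ge\delta$, then

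$$E(\mathrm{FDP}\mid X,R)\ge F(x)-e_n/\delta.$$

Let $\lambda\ge0$ be the slope of a supporting line of $\bar V_0$ at $\alpha$. This line lies above $V_0\ge0$ on $[0,1]$. Whether or not $x\ge\delta$, we obtain

$$x\le\delta+\bar V_0(\alpha)+\lambda\{E(\mathrm{FDP}\mid X,R)+e_n/\delta-\alpha\}.$$

Take expectations, let $n\to\infty$, and then let $\delta\to0$. ∎

### 6.5. Proof of Theorem 4

Division of characteristic functions shows that $\mathcal C(P)=\{c\in\mathcal C:g_c\le f\}$, and that $Q_c$ is Gaussian with spectral density $f-g_c$. These densities form a closed convex subset of $L^2(d\omega/f)$, so $g_*$ exists and is unique.

Let $h=1-g_*/f$, and let $Y$ be the value at $0$ of the corresponding filter of $X-\bar\mu$. The first-order condition for (3.1) gives

$$\mathrm{Cov}_c\{\mu(0),Y\}=\int h(f-g_c)\,d\omega\ \ge\int h(f-g_*)\,d\omega=\mathrm{Var}(Y)=(\sigma_X^2-1)\varrho^2.$$

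The marginal laws of $\mu(0)$ and $Y$ do not depend on $c$. Their correlation is thus smallest, and equal to $\varrho$, at $g_*$. For a bivariate normal pair, $\Pr\{Y>t,\mu(0)\le\mu_0\}$ is nonincreasing in the correlation. So a threshold rule on $Y$ that is feasible under $g_*$ is feasible under every $c\in\mathcal C(P)$.

Under $g_*$ we have $E\{\mu(0)\mid X\}=\bar\mu+Y$, and the posterior null probability is nonincreasing in $Y$. Hence any rule that is feasible under $g_*$ can be replaced by a feasible threshold rule with the same mean. ∎

### 6.6. Proof of Theorem 5

**a.** At the true $(\mu,c)$, each average in $D_n$ has mean zero. By the Cauchy–Schwarz inequality, it is a Lipschitz function of $\varepsilon$ with constant $L_j(|W_j|/n)^{1/2}$. The Gaussian Poincaré inequality bounds its variance by $BL_j^2|W_j|/n$. Hence $ED_n(\mu,c)\le(B/n)^{1/2}$, and

$$\Pr(\mu\notin K_n)\le B^{1/2}n^{-1/4}.$$

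When $\mu\in K_n$, (4.1) and Hoeffding's inequality bound the conditional probability of $|S_{FP}|>\alpha|R|$ by $e^{-2\sqrt n}$.

**b.** Let $\alpha'<\alpha$ with $V(\alpha')>0$, and let $\delta>0$. A maximizer at level $\alpha'$ satisfies the constraints at level $\alpha$ with slack $(\alpha-\alpha')V(\alpha')$. The $\phi_j$ are $L^1(P)$-dense among $[0,1]$-valued functions. So for some $j$,

$$E\phi_j\ge V(\alpha')-\delta,\qquad\sup_{c\in\mathcal C(P)}E_c\big[\phi_j(X)\big(I\{\mu(0)\in A\}-\alpha\big)\big]<0. \tag{6.8}$$

Almost surely, $n^{-1}\sum_{s\in S_{n,i}}\phi_i(X_s)\to E\phi_i$ for every $i$. Fix such a realization. We claim that $a(s)=\phi_j(X_s)I(s\in S_{n,j})$ satisfies (4.1) for all large $n$.

If not, then along a subsequence there are $(m_n,c_n)$ such that $D_n(m_n,c_n)\le n^{-1/4}$ and $m_n$ violates (4.1). Let $Q^n$ be the law of a uniformly random shift of the periodic extension of $m_n$.

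The terms of $D_n$ containing $I_0$ show that $Q^n*N_{c_n}\to P$ weakly, so the laws $Q^n$ are tight. Pass to a further subsequence with $c_n\to c$ and $Q^n\to Q$. Then $P=Q*N_c$, so $c\in\mathcal C(P)$ and $Q=Q_c$.

Since $A$ is closed, the function $\chi(m,e)=\phi_j(m+e)(I\{m(0)\in A\}-\alpha)$ is bounded and upper semicontinuous. Using both terms of $D_n$ with index $j$, and then (6.8),

$$\begin{aligned}\limsup\frac1n\sum_sa(s)\big(I\{m_n(s)\in A\}-\alpha\big)&=\limsup\iint\chi\,dQ^n\,dN_{c_n}\\&\le\iint\chi\,dQ_c\,dN_c<0.\end{aligned}$$

This contradicts the violation of (4.1) and proves the claim.

By (a), $K_n$ is nonempty with probability tending to one. Hence $\liminf_nn^{-1}E|R|\ge V(\alpha')-\delta$, and (b) follows.

**c.** Let $\phi$ and $\phi'$ be maximizers at levels $\alpha$ and $\alpha'<\alpha$, with $E\phi'>0$. For $0<t<1$, the rule $(1-t)\phi+t\phi'$ is feasible at level $\alpha-t(\alpha-\alpha')E\phi'$. Letting $t\to0$ gives $V(\alpha-)=V(\alpha)$. The only possible exceptional level is $\inf\{\alpha:V(\alpha)>0\}$. ∎

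### 6.7. Proof of Theorem 6

Let $\mathcal G_\rho$ be the law of the centred Gaussian field on $[0,1]^2$ with covariance $\rho e^{-\|s-s'\|/\rho}$. We use the following case of Theorem 2 of Zhang (2004): on a bounded planar set, centred Gaussian fields with exponential covariances have equivalent laws if their ratios of variance to range agree. Thus all the $\mathcal G_\rho$ are equivalent.

**Lemma 3.** The map $\rho\mapsto\mathcal G_\rho$ is continuous in total variation.

*Proof.* The spectral density of $\mathcal G_\rho$ is a fixed multiple of $f_\rho(\omega)=(\rho^{-2}+\|\omega\|^2)^{-3/2}$. For $\rho$ near $\rho_0$, the mean value theorem gives

$$|f_\rho-f_{\rho_0}|\le\epsilon\,(f_{2\rho_0}-f_{\rho_0}),\qquad\epsilon=O(|\rho-\rho_0|).$$

For a finite set of sites with covariance matrices $\Gamma_\rho$, put $M_\rho=\Gamma_{\rho_0}^{-1/2}\Gamma_\rho\Gamma_{\rho_0}^{-1/2}-I$. Both matrices $\epsilon M_{2\rho_0}\pm M_\rho$ are positive semidefinite. The trace of their product is therefore nonnegative, which gives $\|M_\rho\|_F\le\epsilon\|M_{2\rho_0}\|_F$.

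By equivalence and the Feldman–Hájek theorem, $\|M_{2\rho_0}\|_F$ is bounded over all finite sets of sites. The Kullback–Leibler divergence is at most $\|M_\rho\|_F^2/2$ once $\|M_\rho\|_F\le1/2$. Pinsker's inequality then gives a bound of order $\epsilon$ on the total variation distance. The bound is uniform over finite sets of sites, so it holds for the fields. ∎

*Choice of parameters.* We construct a point $\Psi_0$ and take a small neighbourhood of it. Set $\sigma^2=r=0.9$ and $\bar\mu=\sigma\Phi^{-1}(\pi_*)$. As $\rho_\mu\to0$, dominated convergence gives $\mathrm{Var}\,\nu(S_1)\to0$. Fix $\rho_\mu$ such that

$$2E|\nu(S_1)-\pi_1|/\pi_1<\delta/2 \tag{6.9}$$

holds at these signal parameters and all nearby ones.

*Part (c).* Divide $S$ into square cells of side $h$. Let $\hat\mu(s)$ be the average of the observations in the cell $C$ containing $s$, or zero if there are none. For uniform sites,

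$$\limsup_n\,\sup_sE\{\hat\mu(s)-\mu(s)\}^2\le2\sigma^2\big(1-e^{-\sqrt2h/\rho_\mu}\big)+\frac r{h^4}\int_C\!\int_Ce^{-\|t-t'\|/\rho_\varepsilon}dt\,dt'.$$

We make the right side as small as we wish by choosing first $h$ and then $\rho_\varepsilon$. The sign of $\hat\mu(s)$ is wrong with probability at most

$$\Pr(|\mu(s)|\le u)+u^{-2}E\{\hat\mu(s)-\mu(s)\}^2$$

for any $u>0$. We can thus fix $\rho_\varepsilon$, and with it $\Psi_0$, so that the expected misclassified area is below $\alpha\pi_1\delta$ near $\Psi_0$ for large $n$. The Bayes classifier does at least as well, so

$$E\int\min(T_{OR},1-T_{OR})\,d\nu\le\alpha\pi_1\delta.$$

The rule $I(T_{OR}<\alpha)$ has posterior expected FDP at most $\alpha$, so it controls both error rates. Since $(1-T)I(T\ge\alpha)\le\min(T,1-T)/\alpha$, its expected missed area is at most $\pi_1\delta$.

*Exchanging signal and noise.* Under $\Psi$, write

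$$X=\bar\mu+\sigma Z_1+\sqrt r\,Z_2+\sqrt{1-r}\,Z_3.$$

The three fields are independent with unit variance. The fields $Z_1$ and $Z_2$ have ranges $\rho_\mu$ and $\rho_\varepsilon$, and $Z_3$ is white. Define

$$\Psi'=(\bar\mu,\ \sqrt r,\ \rho_\varepsilon,\ r,\ \rho_\mu r/\sigma^2),$$

which belongs to the family when $\Psi$ is near $\Psi_0$.

Under $\Psi'$ the signal has the law of $\bar\mu+\sqrt rZ_2$. The correlated part of the noise has the same ratio of variance to range as $\sigma Z_1$. By Lemma 3, the total variation distance $\Delta$ between the laws of these two fields tends to zero as $\Psi\to\Psi_0$.

Under $\Psi$, put $S_1'=\{s:\bar\mu+\sqrt rZ_2(s)>0\}$ and $\pi_1'=E\nu(S_1')$. The law of $(R,S_1')$ is within $\Delta$ of the law of $(R,S_1)$ under $\Psi'$. This holds for every design and every procedure.

Let $J=\nu(S_1\cap S_1')$. By independence, $EJ=\pi_1\pi_1'$. Moreover

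$$\nu(R\cap S_1)+\nu(R\cap S_1')\le\nu(R)+J. \tag{6.10}$$

*Part (a).* Control of the mFDR at $\Psi$ and at $\Psi'$ gives

$$E\nu(R\cap S_1)\ge(1-\alpha)E\nu(R),\qquad E\nu(R\cap S_1')\ge(1-\alpha)E\nu(R)-\Delta.$$

By (6.10),

$$E\nu(R\cap S_1)\le\alpha E\nu(R)+\pi_1\pi_1'+\Delta\le\frac\alpha{1-\alpha}E\nu(R\cap S_1)+\pi_1\pi_1'+\Delta.$$

The power is therefore at most $(\pi_1'+\Delta/\pi_1)(1-\alpha)/(1-2\alpha)$.

*Part (b).* Let $\mathrm{FDP}'$ be the false discovery proportion computed with $S_1'$ in place of $S_1$. Control of the FDR at $\Psi$ and at $\Psi'$ gives $E(\mathrm{FDP}+\mathrm{FDP}')\le2\alpha+\Delta$.

When $\nu(R)>0$, (6.10) says that $1\le\mathrm{FDP}+\mathrm{FDP}'+J/\nu(R)$. Multiplying by $\nu(R\cap S_1)$ yields

$$\nu(R\cap S_1)\le\nu(S_1)(\mathrm{FDP}+\mathrm{FDP}')+J,$$

and this also holds when $\nu(R)=0$. Together with (6.9), it bounds the power by $\pi_1'+2\alpha+\Delta+\delta/2$.

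As $\Psi\to\Psi_0$, both $\pi_1$ and $\pi_1'$ tend to $\pi_*$, and $\Delta\to0$. Hence (a) and (b) hold on a neighbourhood of $\Psi_0$ that does not depend on $n$, the design or the procedure. Only the two parameters $\Psi$ and $\Psi'$ were used, so the asymptotic statement follows on replacing $\alpha$ by $\alpha+o(1)$. ∎
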